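# Computing the Weakest Visibility-Based Consistency Models of a Finite-State Transactional Program

Claude

*Autonomous unpublished manuscript*

**Abstract.** Databases let applications trade consistency for performance, so one would like to know how little consistency a given program needs. We answer this question within the class of models defined by *visibility rules*. Such a model has last-writer-wins reads, three standard session guarantees, and any number of Horn axioms that make the first transaction of a pattern visible to the last. Examples are causal consistency, prefix consistency, (parallel) snapshot isolation, and serializability.

We prove that a program with finitely many processes, variables, and transaction types has finitely many weakest such models for any safety specification, and that each has finitely many axioms. For finite-state programs, loops included, we compute all of them when the specification is a state assertion, or robustness relative to a model described by dependency cycles of a standard form. The key result is a bound on the length of counterexamples that does not depend on the model.

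We also classify the cost of checking one model. Consider a model with finitely many rules whose premises mention only order, visibility, process identity, and common writes. Finite-state reachability under it is PSPACE-complete, unless it lets two processes keep writing without seeing each other. In that case the problem is decidable but not multiply recursive. The same dichotomy holds for robustness between such a model and a strictly weaker one when both have cycle descriptions, and the stronger model determines the case.

## 1 Introduction

A database that offers serializability (SER) must coordinate its transactions, and coordination is expensive. Many systems therefore offer weaker models, such as causal consistency (CC), prefix consistency (PC), snapshot isolation (SI), and parallel snapshot isolation (PSI) [10,11]. The programmer then has to find the weakest guarantees under which the application is still correct.

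Beillahi, Bouajjani, and Enea [8] approach this question through *robustness*: they check whether a program keeps its traces when SI is replaced by PC, or PC by CC. Their algorithms rest on a simulation of PC by SER, and they locate a program on a chain of named models. A program may, however, need much less than any named model under which it is correct. It may need causality along one sequence of transaction types and conflict detection between two others. The underlying question ranges over all models, and it is not clear that it has an answer. A program with loops has infinitely many bad executions, and each can be excluded in several ways. There could be infinitely many incomparable weakest models, each needing infinitely many axioms.

We show that this does not happen for models defined by *visibility rules*. We use the visibility/arbitration framework of [10,11], with last-writer-wins reads and the session guarantees read-your-writes, monotonic reads, and monotonic writes [24]. A rule says that whenever a given pattern occurs, its first transaction is visible to its last. A model is given by any set of rules, finite or not. This class contains the five models above and is characterized by three closure properties (Proposition 1). It does not contain models that lack the session guarantees, such as read committed. Programs have finitely many processes, shared variables, and transaction types, but their executions may be arbitrarily long.

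Our first result is that every program has finitely many weakest models for every set of bad finite executions, and each is defined by finitely many rules (Theorem 1). A model of the class excludes all the bad executions if and only if it is contained in one of them.

Our main result is that these models can be *computed* for finite-state programs (Theorem 2). The specification may be a set of forbidden states. It may also be robustness relative to any model that has a cycle description (Section 3.1), as the five models above do. The algorithm uses a length bound that works for all models at once: if a model admits a bad execution, it admits one within the bound. In particular, both kinds of specification are decidable when a finite set of rules is part of the input.

Finally, we determine how far polynomial-space verification, as in [8], extends (Theorem 3). We consider *generic* models, which have finitely many rules whose premises mention only order, visibility, process identity, and common writes. Call a model *partition tolerant* if two processes may perform arbitrarily many writes to different variables without seeing each other. For finite-state programs, reachability under a generic model is PSPACE-complete if the model is not partition tolerant. Otherwise it is not even multiply recursive. Robustness between a generic model and a strictly weaker one, both with cycle descriptions, divides in the same way according to the stronger model. Thus robustness against PSI relative to SI is PSPACE-complete, whereas robustness against CC relative to PSI is decidable but not multiply recursive.

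## 2 Overview

**Weakest models.** In the Twitter example of [8], two processes each run one transaction that checks that a user name is free and then registers it. An execution is bad if both succeed, which happens when neither sees the other. There is one weakest model. It has two rules, one for each order of the two transactions, and each makes the earlier transaction visible to the later.

There can be several weakest models. In the store buffering program, process $p$ runs $a=[x:=1]$ and then $a'=[r:=y]$, while $q$ runs $b=[y:=1]$ and then $b'=[r':=x]$. An execution is bad if both reads return 0. Let $M_1$ require that transactions of $q$ are visible to all later transactions of $p$, and that $a'$ is visible to every later $b$. If $a'$ misses $b$ under $M_1$, then $a'$ precedes $b$. So $b$ sees $a'$, and $b'$ sees $a$ by the session guarantees. Hence $M_1$ is sufficient, and so is its mirror image $M_2$.

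Now consider the order $a\,b\,a'\,b'$. The model $M_1$ lets $q$ see nothing of $p$, and $M_2$ lets $p$ see nothing of $q$. Horn axioms are preserved by intersecting visibility relations. A model containing both $M_1$ and $M_2$ therefore admits a bad execution.

**Computing weakest models.** We cut a long bad execution at two points where the processes have the same local states. A well-quasi-ordering argument lets us choose the points so that the shorter suffix embeds into the longer one. We delete the part between the cuts. Each remaining transaction of the suffix then sees the part of the prefix that its image used to see. The reads remain correct, and *every* rule that held before still holds. So only finitely many bad executions matter, and the weakest models are obtained by excluding each of them with one rule.

**Checking one model.** Suppose a generic model allows one arbitrarily long partition. Since a rule inspects only the interval between its first and last transaction, the model also allows a long series of overlapping partitions. Two processes can use these to implement a lossy channel. If partitions are bounded instead, then a polynomial amount of information about the past suffices to search for a violation.

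## 3 Consistency Models

**Syntax.** There are $n$ processes, a set $V$ of $m\ge1$ shared variables, and a data domain $D$ containing the initial value 0. A *signature* is a finite set $\Sigma$ of *transaction types*. Each type $a$ has a process $\mathrm{proc}(a)$ and a write set $\mathrm{wr}(a)\subseteq V$. Types are what a consistency model may observe. They may also record a transaction's name, read set, or requested isolation level.

A *program* $P$ gives each process $p$ a set $Q_p$ of local states, an initial state, and transitions $(s,a,\rho,\omega,s')$ with $\mathrm{proc}(a)=p$. A transition is a whole transaction. The partial map $\rho:V\rightharpoonup D$ gives the values it reads from the database, and $\omega:\mathrm{wr}(a)\to D$ gives the values it writes. The program is *finite-state* if $D$ and all $Q_p$ are finite. It is then given by listing its transitions, and $|P|$ is the size of this list.

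**Semantics.** A *pre-schedule* $G$ is a sequence of $N$ types with a relation $\mathsf{VIS}\subseteq\{(u,t):1\le u<t\le N\}$. The positions are called *transactions*, and $<$ is the *arbitration order* $\mathsf{ARB}$. If $u\ \mathsf{VIS}\ t$, we say that $t$ *sees* $u$. The *view* of $t$ is the set of transactions it sees. For $u<t$, we write $u\ \mathsf{PO}\ t$ if they have the same process, and $u\ \mathsf{WW}\ t$ if they write a common variable.

A *schedule* is a pre-schedule that satisfies the session guarantees
$$\mathsf{PO}\subseteq\mathsf{VIS},\qquad \mathsf{PO};\mathsf{VIS}\subseteq\mathsf{VIS},\qquad \mathsf{VIS};\mathsf{PO}\subseteq\mathsf{VIS}.\tag{1}$$
The *source* $\mathrm{src}(t,x)$ is the last transaction in the view of $t$ that writes $x$. If there is none, it is a fictitious transaction 0 that writes the initial values.

An *execution* of $P$ is a finite sequence of transitions together with a schedule on their types. The transitions of each process must form a path from its initial state, and each read of $x$ by $t$ must return the value written by $\mathrm{src}(t,x)$. The *final state* is the tuple of local states reached. A *pre-execution* is defined in the same way from a pre-schedule.

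An *embedding* $h:G\to H$ of pre-schedules is a strictly increasing, type-preserving map such that $u\ \mathsf{VIS}\ t$ implies $h(u)\ \mathsf{VIS}\ h(t)$. The converse implication is not required. We write $G\preceq H$ if an embedding exists.

**Definition 1.** A *rule* is a pre-schedule $R$ of length $\ell\ge2$. A pre-schedule $G$ *satisfies* $R$ if $h(1)\ \mathsf{VIS}\ h(\ell)$ for every embedding $h:R\to G$. A *model* is the set $\mathrm{Mod}(\mathcal R)$ of schedules that satisfy all rules in some set $\mathcal R$. An execution is *under* a model $M$ if its schedule is in $M$. Larger models are *weaker*.

Let $e$ be built by union, intersection, composition, and transitive closure from $\mathsf{ARB},\mathsf{VIS},\mathsf{PO},\mathsf{WW}$ and their restrictions to given types. The axiom $e\subseteq\mathsf{VIS}$ is equivalent to a set of rules, namely all pre-schedules whose first and last transactions are related by $e$. Indeed, embeddings preserve $e$, and all witnesses for $(u,t)\in e$ lie between $u$ and $t$. This covers (1) and the axioms in Table 1. The class of models also has a description without syntax.

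**Proposition 1.** *A set of schedules is a model iff it contains the schedules of length at most one and is closed under:*

1. *restriction to a subset of the transactions;*
2. *concatenation, where the second schedule sees all of the first;*
3. *intersection of two visibility relations on the same sequence of types.*

### 3.1 Robustness

The *trace* of a pre-execution records the sequence of transitions of each process, the source of each read, and the order of the writers of each variable. It determines $\mathsf{PO}$, $\mathsf{WW}$, and two further relations:

- $u\ \mathsf{WR}\ t$ if $u$ is the source of a read of $t$;
- $t\ \mathsf{RW}\ u$ if $t\ne u$ and, for some $x$, $t$ reads $x$, $u$ writes $x$, and $\mathrm{src}(t,x)<u$.

Let $\mathrm{Tr}(M)$ be the set of traces of executions under $M$, over all programs. Following [8], $P$ is *robust against $W$ relative to $S$* if every trace of $P$ under $W$ is in $\mathrm{Tr}(S)$.

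A *cycle description* of $S$ is a finite list of conditions that hold for the trace of a pre-execution exactly when it is in $\mathrm{Tr}(S)$. Each condition has the form "$e$ is irreflexive" or "$\mathsf{PO}\cup e$ is acyclic". Here $e$ is built by union and composition from $\mathsf{PO},\mathsf{WR},\mathsf{WW},\mathsf{RW},\mathsf C^+$, and $\mathsf A^+$, where $\mathsf C=\mathsf{PO}\cup\mathsf{WR}$ and $\mathsf A=\mathsf C\cup\mathsf{WW}$.

| Model | Axioms besides (1) | Cycle description |
|---|---|---|
| CC | $\mathsf{VIS};\mathsf{VIS}\subseteq\mathsf{VIS}$ | $\mathsf C^+;\mathsf{RW}$ irreflexive |
| PSI | CC and $\mathsf{WW}\subseteq\mathsf{VIS}$ | $\mathsf A^+;\mathsf{RW}$ irreflexive |
| PC | $\mathsf{ARB};\mathsf{VIS}\subseteq\mathsf{VIS}$ | $\mathsf A\cup(\mathsf C;\mathsf{RW})$ acyclic |
| SI | PC and $\mathsf{WW}\subseteq\mathsf{VIS}$ | $\mathsf A\cup(\mathsf A;\mathsf{RW})$ acyclic |
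| SER | $\mathsf{ARB}\subseteq\mathsf{VIS}$ | $\mathsf A\cup\mathsf{RW}$ acyclic |

*Table 1. Standard models and their known cycle descriptions. For the first two, take $\mathsf{VIS}=\mathsf C^+$ and $\mathsf{VIS}=\mathsf A^+$. The others follow from [8, Lemma 4], [12], and [3], respectively.*

**Definition 2.** A *specification* of $P$ is a set of *bad* executions. A model is *sufficient* if no bad execution is under it. A *weakest model* is a sufficient model that is maximal under inclusion.

In a *state specification*, an execution is bad if its final state belongs to a given set. In the *robustness specification relative to $S$*, it is bad if its trace is not in $\mathrm{Tr}(S)$.

## 4 Existence of Weakest Models

This section allows infinitely many data values and local states. The signature is finite, as always.

**Theorem 1.** *For every program and specification, there are finitely many weakest models. Each is defined by finitely many rules, and every sufficient model is contained in one of them.*

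The proof rests on the fact that $\preceq$ is a well-quasi-order (wqo) on schedules: every infinite sequence has indices $i<j$ with $G_i\preceq G_j$. To prove this, we show that embeddability can be tested one path at a time.

Add to a schedule a transaction 0 with a fresh type and process. A pair $u<t$ with types $a,b$ is an *edge* labelled $(a,\mathrm{arb},b)$. If $t$ sees $u$, the pair is also an edge labelled $(a,\mathrm{vis},b)$. Let $\mathrm{Paths}(G)$ be the finite set of label words of paths that start at 0. A *subword* is a subsequence, not necessarily contiguous.

**Lemma 1.** *Let $G,H$ be schedules. If each word in $\mathrm{Paths}(G)$ is a subword of a word in $\mathrm{Paths}(H)$, then $G\preceq H$.*

For schedules of length at least two, write $G\preceq_e H$ if some embedding maps the first transaction to the first and the last to the last. We use the same notation for rules. If $R\preceq_e R'$, then every schedule satisfying $R$ satisfies $R'$, by composing embeddings.

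**Lemma 2.** *Over any finite signature, $\preceq$ and $\preceq_e$ are wqos on schedules.*

A *gap* of $G$ is its restriction $G[u,t]$ to an interval with $u<t$ such that $t$ does not see $u$. A gap can itself be read as a rule, and $G$ violates that rule. By definition,
$$G\text{ violates }R\iff R\preceq_e I\text{ for some gap }I\text{ of }G.\tag{2}$$
A *test set* is a finite set $T$ of schedules such that a model is sufficient iff it is disjoint from $T$.

**Lemma 3.** *Let $T$ be a test set. For each function $c$ choosing one gap of every $G\in T$, put $M_c=\mathrm{Mod}(\{c(G):G\in T\})$. A model is sufficient iff it is contained in some $M_c$. The weakest models are the maximal $M_c$, and they can be computed from $T$.*

*Proof of Theorem 1.* Write $G\sqsubseteq H$ if each gap of $G$ is $\preceq_e$-below some gap of $H$. By Higman's lemma [18], the finite subsets of a wqo are well-quasi-ordered by this kind of domination. So $\sqsubseteq$ is a wqo by Lemma 2. By (2), if $G\sqsubseteq H$, then every model containing $H$ contains $G$.

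The schedules of bad executions have a finite subset $T$ such that each of them is $\sqsubseteq$-above a member of $T$. This is a test set, and Lemma 3 applies. ∎

The same ordering shows that infinitely many axioms are never needed.

**Corollary 1.** *Every model over a finite signature is defined by finitely many rules.*

*Proof.* Close the visibility relation of each rule under (1). This does not change its embeddings into schedules. By Lemma 2, there are finitely many of the resulting rules such that every other one is $\preceq_e$-above one of them. These imply the rest. ∎

## 5 Computing the Weakest Models

The proof of Theorem 1 does not say how to find a test set. For finite-state programs, the sufficiently short bad executions provide one.

**Theorem 2.** *There is an algorithm that takes a finite-state program and either a state specification or the robustness specification relative to a model with a given cycle description. It outputs finite rule sets defining exactly the weakest models.*

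The main step shortens an execution without leaving any model that contains it. For robustness, we must also protect the transactions that form a dependency cycle. Let $X$ be a set of transactions of an execution $E$. An execution $E'$ is an *$X$-reduct* of $E$ if it is obtained by deleting transactions outside $X$ and then changing the views of some transactions outside $X$.

**Lemma 4.** *Given a finite-state program $P$ and a number $B$, one can compute $f(P,B)$ with the following property. Let $E$ be an execution of length at least $f(P,B)$, and let $|X|\le B$. Then $E$ has a shorter $X$-reduct that has the same final state and satisfies every rule that $E$ satisfies.*

**Lemma 5.** *From a cycle description of $S$ one can compute a number $\kappa$ with the following property. If an execution $E$ on $n$ processes has a trace outside $\mathrm{Tr}(S)$, then there is a set $X$ of at most $\kappa n^2$ transactions such that every $X$-reduct of $E$ has a trace outside $\mathrm{Tr}(S)$.*

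*Proof of Theorem 2.* Put $B=0$ for a state specification and $B=\kappa n^2$ for robustness. Let $T$ be the set of schedules of bad executions of length less than $f(P,B)$. This set is finite and computable.

A sufficient model is disjoint from $T$. Conversely, let $M$ be insufficient, and let $E$ be a shortest bad execution under $M$. Take $X=\emptyset$ for a state specification, and take $X$ from Lemma 5 for robustness. If $E$ had length at least $f(P,B)$, Lemma 4 would give a shorter bad execution under $M$. So the schedule of $E$ is in $T$. Hence $T$ is a test set, and Lemma 3 computes the weakest models. ∎

To check a given model, it suffices to test it on the schedules in $T$.

**Corollary 2.** *Given a finite-state program and a model $W$ defined by a finite set of rules, it is decidable whether $W$ is sufficient for a given state specification. Given also a cycle description of $S$, robustness against $W$ relative to $S$ is decidable.*

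## 6 The Complexity of Checking a Model

We now fix the model and let the program vary, including its processes and variables. A *generic rule* is a sentence
$$\forall z_1<\dots<z_\ell\ \ \forall \xi_1,\dots,\xi_j\in V:\quad \varphi\ \Rightarrow\ z_1\ \mathsf{VIS}\ z_\ell ,$$
where $\ell\ge2$ and $\varphi$ is a conjunction of atoms of the forms
$$z\ \mathsf{VIS}\ z',\qquad \mathrm{proc}(z)=\mathrm{proc}(z'),\qquad \mathrm{proc}(z)\ne\mathrm{proc}(z'),\qquad \xi\in\mathrm{wr}(z).$$
A *generic model* is given by finitely many generic rules. It defines a model over every signature, and its trace set and cycle description refer to all signatures. The models in Table 1 are generic. So is *$b$-bounded staleness*, in which $t$ sees $u$ whenever $t-u\ge b$.

The *fork* $F_k$ consists of $k$ transactions of one process that write only $x$, followed by $k$ transactions of another process that write only $y\ne x$. Its visibility relation is $\mathsf{PO}$. A generic model is *partition tolerant* if it contains every fork. If its rules have length at most $\ell$, it suffices to test $F_\ell$. CC and PSI are partition tolerant, while PC, SI, SER, and bounded staleness are not.

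The *reachability problem under $S$* asks whether some execution under $S$ reaches a given local *error* state.

**Theorem 3.** *Fix a generic model $S$, and consider finite-state programs.*

1. *If $S$ is not partition tolerant, reachability under $S$ is PSPACE-complete.*
2. *If $S$ is partition tolerant, reachability under $S$ is decidable but not multiply recursive, already for two processes and two variables.*

*Fix also a generic model $W$ with $\mathrm{Tr}(S)\subsetneq\mathrm{Tr}(W)$, and suppose that both have cycle descriptions. Robustness against $W$ relative to $S$ is PSPACE-complete in case 1. It is decidable but not multiply recursive in case 2.*

For the upper bounds, we measure how many distinctions the future makes about the past. Two transactions $u,u'\le i$ of a pre-schedule are *$i$-equivalent* if the same transactions $t>i$ see them. The *width* is the largest number of $i$-equivalence classes over all $i$.

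**Lemma 6.** *Let $S$ be generic and $F_k\notin S$. Let $G\in S$ be such that no process has $r$ consecutive read-only transactions. Then $G$ has width at most $n(nL+L+1)$, where $L=rkm$.*

**Lemma 7.** *Given a finite-state program and a number $d$ in unary, the following problems are in PSPACE.*

1. *For a fixed generic model $S$: does an execution under $S$ of width at most $d$ reach the error state?*
2. *For two fixed cycle descriptions: does a pre-execution of width at most $d$ have a trace that satisfies the first and violates the second?*

For the lower bounds, recall that a *lossy channel system* has finitely many control states and one FIFO channel. Its transitions $(c,!\mu,c')$ and $(c,?\mu,c')$ send and receive messages $\mu$, and messages may be lost at any time. Whether a target control state is reachable from an initial state with an empty channel is not decidable in multiply recursive time [13] (see [22] for the one-channel formulation).

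**Lemma 8.** *Let $S$ be generic and partition tolerant. From a lossy channel system one can construct in polynomial time a finite-state program with two processes and two variables such that:*

1. *every execution of the program has its trace in $\mathrm{Tr}(S)$;*
2. *the error state is reachable under $S$ iff the target is reachable in the channel system.*

**Lemma 9.** *Let $S,W$ be generic with $\mathrm{Tr}(S)\subsetneq\mathrm{Tr}(W)$. Let $P$ be a finite-state program all of whose executions have traces in $\mathrm{Tr}(S)$. One can construct in polynomial time a finite-state program that is robust against $W$ relative to $S$ iff the error state of $P$ is unreachable under $S$.*

*Proof of Theorem 3.* Decidability is Corollary 2. The lower bounds in case 2 follow from Lemmas 8 and 9.

For PSPACE-hardness, one process simulates a linear bounded automaton, with the tape in shared variables. Its schedules have $\mathsf{VIS}=\mathsf{ARB}$, so they belong to every model. Lemma 9 transfers this lower bound to robustness.

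It remains to prove the upper bounds in case 1. Let $K=\max_p|Q_p|$. Any $K$ consecutive read-only transactions of a process contain a loop on a local state. Deleting that loop preserves all remaining sources, the final state, and membership in every model. Hence a shortest execution under $S$ that reaches the error state satisfies the hypothesis of Lemma 6 with $r=K$. Lemma 7(1) then applies.

For robustness, let $E$ be a shortest execution under $W$ whose trace is outside $\mathrm{Tr}(S)$. Take $X$ from Lemma 5 and put $r=(\kappa n^2+1)(K+1)$. Among $r$ consecutive read-only transactions of a process, some $K$ consecutive ones would avoid $X$. Deleting a loop among them would give a shorter violation. So $E$ has no such sequence.

Remove the last transaction $t$ of $E$. By minimality, the remaining trace is that of an execution $E'$ under $S$. Lemma 6 bounds the width of $E'$ by a polynomial $d$ in $|P|$. Append $t$ to $E'$ with its original view. The writers of each variable are ordered as in $E$, so this pre-execution has the same trace as $E$. Its width is at most $2d$.

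Conversely, a pre-execution whose trace is in $\mathrm{Tr}(W)\setminus\mathrm{Tr}(S)$ witnesses non-robustness. So Lemma 7(2) decides robustness in PSPACE. ∎

The lower bound also applies to the size of the output in Theorem 2.

**Corollary 3.** *There is no multiply recursive function $g$ such that, for every finite-state program $P$ with an error state, all weakest models that avoid this state are definable by rules of length at most $g(|P|)$.*

*Proof.* Suppose that $g$ exists, with $g\ge1$, and put $b=g(|P|)$. Let $U$ be the model of all schedules. Every schedule of length at most $b$ satisfies $b$-bounded staleness. A model that contains these schedules and has rules of length at most $b$ equals $U$, since a violation of a rule survives restriction to its image.

By Theorem 1, $b$-bounded staleness is therefore sufficient iff $U$ is. The former can be checked in space polynomial in $b+|P|$: store the local states, the last $b$ transactions with their visibility relation, and the memory left by older transactions. But $U$ is generic and partition tolerant, contradicting Theorem 3. ∎

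## 7 Related Work

Robustness relative to SER was studied for SI and CC in [6,7], and robustness between CC, PC, and SI in [8]. Conrado and Pavlogiannis [14] connect weak-memory verification to treewidth. With Spengler and Atig [15], they prove that robustness relative to sequential consistency is in PSPACE for all prefix-closed models definable in Kleene algebra with tests. Our PSPACE bound for robustness follows the same scheme: bound the width of a minimal violation, then search with automata. Theorem 3 lets the stronger model vary and identifies the generic models with cycle descriptions for which such a bound holds. The colourings in the proof of Lemma 7 are a linear version of Wanke's graph construction [25].

Reachability is decidable and not primitive recursive under TSO [4] and under two non-transactional causal models [21]. Our channel simulation adapts the two-process idea of [4]. Lahav and Boker's *potentials* [21] are the closest precursor of Lemmas 2 and 4. They describe possible futures by finite sets of words, ordered through Higman's lemma, in an operational semantics designed for each of their models. Our ordering is on the schedules themselves, and our shortening preserves all rules at once. This is what allows us to quantify over models. Lemma 1 is a path duality in the sense familiar from graph homomorphisms [17]. Under release/acquire, whose write orders need not extend to one arbitration order compatible with causality, reachability is undecidable [1].

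Quelea [23] and the bounded verifier of [19] choose consistency guarantees from a supplied collection. Fence synthesis [20,2] strengthens a fixed memory model using constraints from a finite space. The last step of our algorithm, which excludes each counterexample by one constraint, is also used there. MemSynth [9] completes a sketch of a model from litmus tests, and Furbach [16] studies the synthesis of axiomatic memory models. To our knowledge, no earlier result shows that the weakest models of a program with unbounded executions are finite in number, or computable, when axioms of arbitrary size are allowed.

Attiya, Enea, and Román-Calvo [5] characterize the storage specifications that have available implementations. Their litmus test for bounded staleness resembles our forks. Our partition tolerance asks for less than availability, since it concerns only writes that do not conflict. PSI, for example, has it.

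## A Proofs for Section 3

*Proof of Proposition 1.* Schedules of length at most one satisfy all rules. Restriction and intersection preserve every rule, including those expressing (1). Concatenation does so by (2), because each gap lies within one of the two parts.

Conversely, let $M$ have the stated properties, and let $G$ be a schedule satisfying all rules that hold throughout $M$. We show that $G\in M$. Suppose that $u<t$ and $t$ does not see $u$. Since $G$ violates the rule $G[u,t]$, some member of $M$ violates it too. Restrict that member to the image of the violating embedding. The result has the types of $G[u,t]$ and at least its visibility relation, and its last transaction does not see its first.

Concatenate single transactions on both sides to obtain $G_{u,t}\in M$ with the types of $G$. Its visibility relation contains that of $G$ and omits $(u,t)$. The schedule on these types with $\mathsf{VIS}=\mathsf{ARB}$ is also in $M$. Intersecting it with all the $G_{u,t}$ gives $G$. ∎

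## B Proofs for Section 4

*Proof of Lemma 1.* Transactions of the same type belong to the same process. So (1) implies that edges can be widened:

> (∗) If $(u,t)$ is an edge labelled $\alpha$, $u'\le u$ has the type of $u$, and $t'\ge t$ has the type of $t$, then $(u',t')$ is an edge labelled $\alpha$.

We first show that $\mathrm{Paths}(G)\subseteq\mathrm{Paths}(H)$. A nonempty $w\in\mathrm{Paths}(G)$ is matched in $H$ by edges $(u_1,t_1),\dots,(u_k,t_k)$ with $t_i\le u_{i+1}$. We have $u_1=0$, as no other transaction has its type. Since $w$ labels a path, $t_i$ and $u_{i+1}$ have the same type. By (∗), the sequence $0,t_1,\dots,t_k$ is a path labelled $w$.

For $w\in\mathrm{Paths}(H)$, let $\mathrm{end}(w)$ be the least endpoint of a path from 0 labelled $w$ in $H$. For each transaction $t$ of $G$, define
$$h(t)=\max\{\mathrm{end}(w): w\text{ labels a path from }0\text{ to }t\text{ in }G\}.$$
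The set is finite and nonempty, and all its members have the type of $t$.

Let $(u,t)$ be an edge of $G$ labelled $\alpha$, with $u\ge1$, and let $w$ attain the maximum for $h(u)$. Then $w\alpha$ labels a path to $t$. So $H$ has a path labelled $w\alpha$ whose last edge $(\bar u,\bar t)$ satisfies $\bar t=\mathrm{end}(w\alpha)\le h(t)$. Also $\bar u\ge\mathrm{end}(w)=h(u)$. By (∗), $(h(u),h(t))$ is an edge labelled $\alpha$. The arb edges now show that $h$ is strictly increasing, and the vis edges show that it preserves visibility. ∎

*Proof of Lemma 2.* Higman's lemma [18] states that finite sequences over a wqo are well-quasi-ordered by subsequence embedding. Apply it first to words over the finite set of edge labels, and then to finite lists of such words. In any infinite sequence of schedules, we obtain $i<j$ such that each word of $\mathrm{Paths}(G_i)$ is a subword of a word of $\mathrm{Paths}(G_j)$. Lemma 1 gives $G_i\preceq G_j$.

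For $\preceq_e$, apply this result to the signature in which each type is additionally marked as first, last, or neither. ∎

*Proof of Lemma 3.* Each $G\in T$ violates $c(G)$. So $M_c$ and all models contained in it are sufficient.

Let $\mathrm{Mod}(\mathcal R)$ be sufficient. Each $G\in T$ violates some $R\in\mathcal R$. By (2), we can choose a gap $c(G)$ with $R\preceq_e c(G)$. Then $R$ implies $c(G)$, and hence $\mathrm{Mod}(\mathcal R)\subseteq M_c$. It follows that the weakest models are the maximal members of the finite family $\{M_c\}$. If some $G\in T$ has no gap, this family is empty and no model is sufficient.

To compute the maximal members, we must decide whether $\mathrm{Mod}(\mathcal R)\subseteq\mathrm{Mod}(\mathcal R')$ for finite rule sets. If a member of $\mathrm{Mod}(\mathcal R)$ violates $R'\in\mathcal R'$, so does its restriction to the image of the violating embedding. That restriction is still in $\mathrm{Mod}(\mathcal R)$. It therefore suffices to examine the schedules no longer than the longest rule of $\mathcal R'$. ∎

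## C Proofs for Section 5

*Proof of Lemma 4.* **The bound.** Let $\Gamma$ be the finite signature of triples $(a,\rho,\beta)$ with $a\in\Sigma$, $\rho:V\rightharpoonup D$, and $0\le\beta\le B$. Such a triple has the process and write set of $a$. Let $Z=\prod_pQ_p\times\{0,\dots,B\}$.

Consider sequences $(z_0,H_0),(z_1,H_1),\dots$ where $z_k\in Z$ and $H_k$ is a schedule of length $k$ over $\Gamma$. Call a sequence *irreducible* if there are no $k<k'$ with $z_k=z_{k'}$ and $H_k\preceq H_{k'}$. The finite irreducible sequences form a computable, finitely branching tree. It has no infinite branch by Lemma 2, so it is finite by König's lemma. Construct this tree, and let $f(P,B)$ be the largest number of terms in an irreducible sequence.

**Choosing two cuts.** Let $E$ have length $N\ge f(P,B)$. For $0\le i\le N$, let $s_i\in Z$ consist of the local states after $i$ transactions and the number $|X\cap[1,i]|$. Let $G_i$ be the restriction of the schedule to $(i,N]$, with the type of each transaction $t$ replaced by the triple consisting of:

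- its original type;
- its read map, restricted to the variables $x$ with $\mathrm{src}(t,x)\le i$;
- its rank in $X$, counted from 1, or 0 if $t\notin X$.

The sequence $(s_N,G_N),\dots,(s_0,G_0)$ has $N+1$ terms, so it is not irreducible. There are thus $i<j$ with $s_i=s_j$ and an embedding $h:G_j\to G_i$.

**The shorter execution.** Define $E'$ by deleting $(i,j]$, keeping the old names of the remaining transactions. Within the prefix $[1,i]$ and within the suffix $(j,N]$, visibility is unchanged. For $u\le i$ and $t>j$, set
$$u\ \mathsf{VIS}'\ t\iff u\ \mathsf{VIS}\ h(t).\tag{3}$$
Since $s_i=s_j$, each process still follows a path of $P$, and the final state is unchanged. Extend $h$ by the identity on $[1,i]$. It is then an embedding of the pre-schedule of $E'$ into the schedule of $E$.

**Rules are preserved.** Let $E$ satisfy a rule $R$ of length $\ell$, and let $g$ embed $R$ into $E'$. If $g(1)$ and $g(\ell)$ are both in the prefix or both in the suffix, the whole image of $g$ lies there. That part is a restriction of $E$, so $g(\ell)$ sees $g(1)$.

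Otherwise $g(1)\le i$ and $g(\ell)>j$. The map $h\circ g$ embeds $R$ into $E$, so $g(1)\ \mathsf{VIS}\ h(g(\ell))$. By (3), $g(1)\ \mathsf{VIS}'\ g(\ell)$. Thus $E'$ satisfies $R$. In particular, it satisfies (1).

**Reads are correct.** Nothing changes in the prefix. Let $t>j$ read the value $v$ from $x$. If $\mathrm{src}(t,x)>j$, this transaction is still the last visible writer of $x$ in $E'$.

Otherwise $t$ sees no writer of $x$ in the suffix, and its type in $G_j$ records $x\mapsto v$. The type of $h(t)$ in $G_i$ records the same read. So $\mathrm{src}(h(t),x)\le i$, and this source, possibly 0, writes $v$. By (3), it is the source of $t$ for $x$ in $E'$. Hence $E'$ is an execution.

**The set $X$ is protected.** Since $s_i=s_j$, no member of $X$ is deleted. Since $h$ preserves ranks, it fixes every member of $X$. By (3), their views lose the deleted transactions and are otherwise unchanged. So $E'$ is an $X$-reduct. ∎

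*Proof of Lemma 5.* The trace violates a condition of the description. This yields a closed walk along $\mathsf{PO},\mathsf{WR},\mathsf{WW},\mathsf{RW}$ edges, which we can choose to be short.

All edges in $\mathsf C$ and $\mathsf A$ go forward in arbitration, and both relations contain $\mathsf{PO}$. A shortest path witnessing a pair in $\mathsf C^+$ or $\mathsf A^+$ therefore visits each process at most twice. So each pair in an expression $e$ is witnessed by a walk of length at most $2n|e|$, where $|e|$ is the size of $e$.

A shortest cycle of $\mathsf{PO}\cup e$ also visits each process at most twice. Otherwise take three of its transactions in one process. The earliest has a $\mathsf{PO}$ edge to each of the others, and at least one of these is not its successor on the cycle. That edge shortens the cycle.

For either kind of condition, there is thus a violating closed walk of length at most $4n^2|e|$. Let $X$ contain its transactions and, for each of its $\mathsf{RW}$ edges, the source of the read that causes the edge, unless that source is 0. Then $|X|\le8n^2|e|$.

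An $X$-reduct retains the types and order of these transactions. It also retains the sources of the reads used by the walk: these sources are not deleted, and views of members of $X$ gain nothing. So the violating walk remains. ∎

## D Proofs for Section 6

*Proof of Lemma 6.* Some rule of $S$ fails in $F_k$. Its first transaction is then in the first half of the fork, and its last is in the second half.

Suppose that $G$ contains $a_1<\dots<a_k<b_1<\dots<b_k$, where the $a_i$ belong to one process and write a common variable $x'$, and the $b_j$ belong to another and write a common variable $y'$. We allow $x'=y'$. Mapping $F_k$ to these transactions, with $x\mapsto x'$ and $y\mapsto y'$, preserves every atom of a generic premise. So some $b_j$ sees some $a_i$, and (1) gives $a_1\ \mathsf{VIS}\ b_k$.

Any $L=rkm$ consecutive transactions of a process include $km$ writers, and hence $k$ writers of a common variable. Fix a cut $i$. Call $u\le i$ *recent* if it is among the last $L$ transactions of its process in $[1,i]$. Call $t>i$ *imminent* if it is among the first $L$ transactions of its process after $i$. By the preceding paragraph and (1), every non-imminent $t>i$ sees every non-recent $u\le i$.

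Fix a process $p$. Its recent transactions meet at most $L$ classes. Its other transactions in $[1,i]$ are distinguished only by the at most $nL$ imminent transactions. Each of those sees a prefix of the transactions of $p$, so they create at most $nL+1$ classes. Summing over $p$ gives the bound. ∎

*Proof of Lemma 7.* We give nondeterministic polynomial-space algorithms, which suffices by Savitch's theorem.

**Generating pre-executions.** Past transactions implicitly carry one of $d$ colours. At each step, guess a transition and a set of colours. The new transaction sees exactly the past transactions with these colours. Then guess a map on colours, recolour the past by it, and guess a colour for the new transaction.

Transactions with the same colour at time $i$ are $i$-equivalent, so the resulting width is at most $d$. Conversely, every pre-schedule of width at most $d$ is generated by using its $i$-equivalence classes as colours. Indeed, the view of $i+1$ is a union of such classes, and each class is contained in an $(i+1)$-equivalence class.

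Call a writer of $x$ *live* if it is the last writer of $x$ of its colour. Store the local states and, for each variable, the ordered list of its live writers with their colours and values. The source of a read is the last entry with a visible colour, or 0 if there is none. This lets us check the reads. To update the lists, recolour them, append the new writes, and keep the last entry of each colour.

**Part 1.** Treat (1) as three more generic rules. Instantiate the $\xi$'s and the processes of the $z$'s in all ways consistent with the process atoms. As the rules are fixed, there are polynomially many instances.

For each instance of length $\ell$ and each $j<\ell$, store the colour tuples of those $z_1<\dots<z_j$ that satisfy all requirements on these transactions. There are at most $d^j$ tuples. Whether the new transaction extends a match, and whether it sees the first member, depend only on its type, its visible colours, and the tuple. So the sets can be updated and recoloured, and every violation is detected when its last transaction is added. Accept if the error state is reached with no violation.

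**Part 2.** A cycle description forbids the closed walks whose labels lie in a fixed regular language over $\{\mathsf{PO},\mathsf{WR},\mathsf{WW},\mathsf{RW}\}$. Take a finite automaton for the closure of this language under cyclic shifts. It suffices to test, when $t$ is added, whether the automaton accepts the label of a closed walk from $t$ inside $[1,t]$.

At time $i$, define the following subsets of $[1,i]$, called *ports*:

- the transactions of each process;
- the readers of each variable, and the writers of each variable;
- for each live writer $s$ of $x$, the set $\{s\}$ and the set of writers of $x$ after $s$.

There are polynomially many ports. For each relation, the neighbours of $t=i+1$ in $[1,i]$ form a known union of ports. Incoming $\mathsf{PO}$ edges come from its process, and incoming $\mathsf{WR}$ edges from its sources. Incoming $\mathsf{WW}$ and $\mathsf{RW}$ edges come from all writers and all readers, respectively, of the variables it writes. Its only outgoing edges are $\mathsf{RW}$ edges to the writers of $x$ after $\mathrm{src}(t,x)$, for the variables $x$ it reads. Edges within $[1,i]$ do not change. Each new port is an old port or the empty set, possibly with $t$ added.

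We store ports by name only. For each pair of ports and each pair of automaton states, record whether a possibly empty walk inside $[1,i]$ leads from the first port to the second while taking the automaton from the first state to the second. Split any walk inside $[1,t]$ at its visits to $t$. The pieces are described by the table and the edges just listed. So the new table and the test for closed walks can be computed by reachability in a graph of polynomial size.

Run this procedure for both descriptions. Accept at a step where the second has been violated and the first has not. ∎

*Proof of Lemma 8.* **The program.** Process $p$ writes $x$, reads $y$, and runs rounds $0,2,4,\dots$. Process $q$ writes $y$, reads $x$, and runs rounds $1,3,5,\dots$. Each transaction is one read or one write. A *symbol* is a control state, a message, or an end marker $\#$, and these three kinds are disjoint.

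In round $j$, to *output* a symbol $\sigma$ is to write $(\sigma,\,j\bmod4,\,\beta)$ for a nondeterministic bit $\beta$. To *input* $\sigma$ is to read $(\sigma,\,(j-1)\bmod4,\,\beta)$, where the bits must alternate along the inputs of the round.

Round 0 outputs the initial control state and then $\#$. Each later round first inputs a control state $c$, and enters the error state if $c$ is the target. (If the error state must belong to a specified process, add a chain of two dummy sends after the target, and treat all three states as targets for that process only.) Otherwise the round chooses a transition of the channel system from $c$ to some $c'$ and proceeds as follows:

1. If the transition receives $\mu$, input $\mu$.
2. Output $c'$.
3. Repeatedly input a message and output it, until $\#$ is input.
4. If the transition sends $\mu$, output $\mu$.
5. Output $\#$.

Round numbers are stored modulo 4, so the program has polynomial size.

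**Each input of round $j$ reads from round $j-1$.** We use induction along arbitration in an arbitrary execution. Let $t$ be such an input, with its source in round $j'$. Then $j'\equiv j-1\pmod4$.

If $j'\ge1$, round $j'$ began with an input that precedes $t$. By induction, that input read from round $j'-1$, which is a round of the process of $t$. Hence $j'\le j+1$, which also holds if $j'=0$.

If $j\ge3$, the first input of round $j-2$ read from round $j-3$, and $t$ sees that write by (1). Hence $j'\ge j-3$, which also holds if $j<3$. Together these facts give $j'=j-1$.

By (1), the sources of successive inputs in a round do not decrease. They are distinct because the bits alternate. So the word input in round $j$ is a subword of the word output in round $j-1$.

**Soundness.** We claim that each round outputs a prefix of some word $cw\#$ such that $(c,w)$ is a reachable configuration. This holds for round 0 and for any round with no output. By induction, any other round has input $cv$ or $cv\#$, where $(c,v)$ is reachable, since messages may be lost.

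If the round receives $\mu$, then $v=\mu v'$ and its output is a prefix of $c'v'\#$. If it sends $\mu$, its output is a prefix of $c'v\mu\#$. This proves the claim. In particular, if any execution reaches the error state, the target is reachable.

**Layered executions.** Call an execution *layered* if its transactions are ordered by round and its views are as follows. A transaction $t$ of round $j$ sees all earlier transactions, except those of round $j-1$ that follow the source of the latest input of round $j$ at or before $t$. In round 0 there are no exceptions.

Any execution can be rearranged into a layered one with the same trace. These views give each input its original source, and they satisfy (1) because sources increase within a round. The write orders are unchanged because each variable is written by one process.

Also, a run of the channel system to the target gives a layered execution reaching the error state. Use one round per transition, skip the lost messages, and choose the bits so that they alternate on the outputs that will be read.

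**Layered executions are under $S$.** Suppose that $z_1<\dots<z_\ell$ violate a rule of $S$. Then $z_1$ is in some round $j-1$ and $z_\ell$ is in round $j$. By (1), no $z_i$ in round $j$ sees a $z_{i'}$ in round $j-1$, since otherwise $z_\ell$ would see $z_1$.

The first group writes at most one of the two variables, and the second group at most the other. Placing the groups in the two halves of $F_\ell$ therefore preserves the premise and keeps the conclusion false. This contradicts partition tolerance. Both assertions of the lemma follow. ∎

*Proof of Lemma 9.* Fix an execution $E_0$ under $W$ whose trace is not in $\mathrm{Tr}(S)$. Since the models are generic, we can rename its processes and variables to be disjoint from those of $P$. Add these processes to $P$, with the finitely many transitions they use in $E_0$. Each must first execute a transaction that reads 1 from a fresh flag. Add a transition from the error state of $P$ that sets the flag to 1.

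Suppose that the error state is unreachable under $S$. By the hypothesis on $P$, it is unreachable in every execution. No new transition can then be executed, so the new program is robust.

Suppose that it is reachable under $S$. Since $\mathrm{Tr}(S)\subseteq\mathrm{Tr}(W)$, it is reachable under $W$. Concatenate such an execution, the write of the flag, the reads of the flag, and $E_0$. The reads are correct because the variables are disjoint, and the schedule is in $W$ by Proposition 1. If an execution under $S$ had the same trace, its restriction to the transactions of $E_0$ would be under $S$ and have the trace of $E_0$. This is impossible, so the new program is not robust. ∎
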